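# Exponential Collapse of Sequential Knockoffs in High-Dimensional Correlated Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional permutation importance (CPI) resamples a covariate by regressing it on the others and redrawing the residual. It measures twice the total Sobol index, but the resampled covariates do not form a knockoff. Resampling them sequentially restores validity. We ask how much of the Sobol index survives this correction.

For Gaussian covariates there is a sharp threshold. If the correlation matrix of the CPI residuals has largest eigenvalue at most 2, every covariate keeps at least half of its index. For any larger value, a constant fraction of the knockoffs can be exponentially close to the originals, in every order.

Our main result shows that this collapse is generic. After a tiny random perturbation of any covariance matrix, the algorithm never recovers once the average retained fraction over a long enough initial run falls below order $1/\log p$. For a fixed order, the fraction then decays like $2^{-j}$, the fastest rate possible. No feature statistic can then detect the affected covariates without exponentially many samples. Restarting the sequence on suitable groups avoids the collapse.

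**Keywords:** variable importance, total Sobol index, knockoffs, power, smoothed analysis.

**Notations.** We write $X^j$ for a coordinate of $X\in\mathbb R^p$, with $p\ge2$, and $X^{-j}$ for the others. The eigenvalues of a symmetric matrix are $\lambda_1\le\dots\le\lambda_p$, and $\preceq$ is the Loewner order. The canonical basis is $(e_j)$, and $\mathbf 1$ is the all-ones vector.

## 1 Introduction

A variable selection method should both control false discoveries and detect the relevant covariates. Knockoffs achieve the first goal through exchangeability. This property says nothing about the second goal, since $\widetilde X=X$ is a valid knockoff.

### 1.1 Motivation

Reyero Lobo (2024) shows that CPI equals twice the unnormalized total Sobol index $\psi_{\rm LOCO}$. He also shows that CPI samples drawn in parallel are not exchangeable, and replaces them by a sequential construction (his Algorithm 2). The cost he identifies is the loss of parallelism. We show that there is also a statistical cost.

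**A threshold:** The construction loses at most a factor 2 on the usual simulation designs. It can lose an exponential factor at bounded condition number (Theorem 3.2).

**Generic collapse:** The exponential loss does not require special structure, and reordering the covariates does not remove it (Theorem 4.6). A cluster of $O(\log^2p)$ covariates can ruin almost all later knockoffs, even those of nearly independent covariates (Example A.3).

**Consequences:** The loss affects every feature statistic (Proposition 4.7). It can be avoided with the same regression step (Proposition 4.8).

### 1.2 Setting

**Assumption 1** (Gaussian model). $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and $y=m(X)+\xi$, where $\xi\sim\mathcal N(0,\tau^2)$ is independent of $X$ and of the knockoffs.

Let $\Omega=\Sigma^{-1}$. The CPI residual $X^j-\mathbb E[X^j|X^{-j}]$ has variance $\sigma_j^2=1/\Omega_{jj}$. These residuals have correlation matrix $R=(\sigma_j\sigma_k\Omega_{jk})$, and we set $\Lambda:=\lambda_p(R)\geq1$. Recall that $\psi_{\rm LOCO}(j)=\mathbb E[\mathbb V(m(X)|X^{-j})]$.

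We study the **sequential algorithm** without estimation error. For $j=1,\dots,p$, it sets
$$\widetilde X^j=\mathbb E\big[X^j\,\big|\,X^{-j},\widetilde X^{1:j-1}\big]+\text{an independent copy of the residual}.$$
Under Assumption 1, this is the Sequential Conditional Independent Pairs algorithm of Candès et al. (2018). All observations use the same order, as they do when the regressions are fitted once. We number the covariates in the order in which they are visited.

Every knockoff satisfies $\mathrm{Cov}(X,\widetilde X)=\Sigma-S$, where $S=\mathrm{diag}(s_j)$ and $0\preceq S\preceq2\Sigma$. Every such $S$ is attained by a jointly Gaussian knockoff (Candès et al., 2018).

**Definition 1.1** (Retention). The retention of covariate $j$ is
$$\kappa_j:=\frac{s_j}{\sigma_j^2}=\frac{\mathbb E[(X^j-\widetilde X^j)^2]}{2\sigma_j^2}.$$

For a CPI sample this ratio is 1. The following elementary lemma explains the name and gives a benchmark.

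**Lemma 1.2** (Meaning of the retention).

1. *Every knockoff has $\min_j\kappa_j\le2/\Lambda$, and some Gaussian knockoff has $\kappa_j=2/\Lambda$ for all $j$.*
2. *If $m(x)=\beta^\top x$, replacing $X^j$ by $\widetilde X^j$ increases the quadratic risk of $m$ by $2\kappa_j\psi_{\rm LOCO}(j)$. This is also the mean of the normalized Shapley-statistic $W_j$ of Reyero Lobo (2024), which averages the increase in loss over the $2^{p-1}$ ways of replacing the other covariates.*

*Proof.* The first claim holds because $\kappa\,\mathrm{diag}(\sigma_j^2)\preceq2\Sigma$ is equivalent to $\kappa I\preceq2R^{-1}$.

For the second, $\psi_{\rm LOCO}(j)=\beta_j^2\sigma_j^2$ and the risk increases by $2\beta_j^2s_j$. Let $D=(X-\widetilde X)/2$, whose covariance is $S/2$. The vectors mixing originals and knockoffs have coordinates $X^k-D^k\pm D^k$. Averaging over the signs for $k\neq j$ gives
$$W_j=4\beta_jD^j(\xi+\beta^\top D),\tag{1}$$
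whose mean is $2\beta_j^2s_j$. □

## 2 Related work

### 2.1 Sequential knockoffs

Candès et al. (2018) proved that the sequential construction is valid. Bates et al. (2021) generalized it and studied its computational cost. Kormaksson et al. (2021) implemented it with regressions, and found it comparable to standard Gaussian knockoffs in simulations. Residual permutation is used by Chamma et al. (2023) for CPI and by Blain et al. (2024) for knockoffs. We are not aware of an earlier analysis of how the retention evolves along the sequence.

### 2.2 Power of Gaussian knockoffs

Liu and Rigollet (2019) introduced knockoffs with $\kappa_j=1$ and showed that they exist for tree models. Their power analysis leaves the sequential construction aside.

The closest negative result is Theorem 2.4 of Spector and Janson (2022). On equicorrelated designs with correlation at least $1/2$, it shows that knockoffs obtained by semidefinite programming have vanishing power, for permutation-invariant statistics and $n=o(p^{2-\varepsilon})$. Our results concern a different sampler. They cover generic covariance matrices, statistics that know the true model, and exponentially large samples.

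The step (2) below also arises as a coordinate update for the maximum-entropy criterion of Gimenez and Zou (2019) and Spector and Janson (2022).

### 2.3 Smoothed analysis

Sankar et al. (2006) showed that a small random perturbation removes the exponential growth of Gaussian elimination. We use the same kind of model and reach the opposite conclusion. Lemma 4.4 is a quantitative form of the dimension count behind the bound of Ledermann (1937) in factor analysis. Lemma 4.5 uses the standard reduction of eigenvector delocalization to distances from subspaces (see Rudelson and Vershynin, 2016).

## 3 First contribution: a sharp threshold

We first reduce the algorithm to a matrix recursion, and then locate the point where it can start to fail.

### 3.1 The halving rule

For $H\succ0$, define
$$\Phi_l(H):=H-\frac{e_le_l^\top}{2(H^{-1})_{ll}},\qquad\text{where}\quad\frac1{(H^{-1})_{ll}}=\max\{t:te_le_l^\top\preceq H\}.\tag{2}$$

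**Proposition 3.1** (Halving rule). *The map $\Phi_l$ is a bijection of the positive definite cone. It halves both the determinant and the Lebesgue measure, and $H/2\preceq\Phi_l(H)\preceq H$.*

*For the sequential algorithm, the matrices $H_j:=\Sigma-\frac12\sum_{k\le j}s_ke_ke_k^\top$ satisfy*
$$s_j=1/(H_{j-1}^{-1})_{jj},\qquad H_j=\Phi_j(H_{j-1}).$$
*In particular, $\det H_j=2^{-j}\det\Sigma$ and $2^{1-j}\le\kappa_j\le1$.*

*Proof.* Let $Q=H_{l,-l}H_{-l,-l}^{-1}H_{-l,l}$. The cone is described by $H_{-l,-l}\succ0$ and $H_{ll}>Q$. The map $\Phi_l$ changes only $H_{ll}$, and it halves $H_{ll}-Q=1/(H^{-1})_{ll}$. This gives the bijection, the determinant and, by Fubini's theorem, the measure. The Loewner bounds follow from (2).

Suppose that $(X,\widetilde X^{1:j-1})$ is Gaussian and invariant under each swap $k<j$, and that $H_{j-1}\succ0$. Set $D^k=(X^k-\widetilde X^k)/2$ for $k<j$, $D^k=0$ for $k\geq j$, and $Z=X-D$. The swap $k$ changes the sign of $D^k$ and fixes $Z$ and the other coordinates of $D$. Hence $Z,D^1,\dots,D^{j-1}$ are uncorrelated, and therefore independent. It follows that $\mathrm{Cov}(Z)=H_{j-1}$.

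Conditioning on $(X^{-j},\widetilde X^{1:j-1})$ amounts to conditioning on $(Z^{-j},D)$. So $X^j=Z^j$ has conditional variance $1/(H_{j-1}^{-1})_{jj}$. This equals $s_j$, because $X^j$ and $\widetilde X^j$ are conditionally i.i.d. Their conditional law is Gaussian with mean linear in $Z^{-j}$, which the earlier swaps fix. The induction therefore continues.

Finally, $2^{1-j}\Sigma\preceq H_{j-1}\preceq\Sigma$ gives the bounds on $\kappa_j$. □

By the Sherman–Morrison formula, $P_j:=H_j^{-1}$ satisfies $P_0=\Omega$ and
$$P_j=P_{j-1}+\frac{P_{j-1}e_je_j^\top P_{j-1}}{(P_{j-1})_{jj}}.\tag{3}$$
This is Gaussian elimination on $\Omega$ with the sign reversed, and the pivots are the numbers $1/s_j$.

### 3.2 The threshold is $\Lambda=2$

**Theorem 3.2** (Sharp threshold).

1. *If $\Lambda\le2$, then $\kappa_j\ge1/\Lambda\geq 1/2$ for every $j$ and every order.*
2. *Let $\Lambda>2$ and $p\ge2\Lambda-1$. Take $\Omega=R=(1-c)I+c\mathbf 1\mathbf 1^\top$ with $c=\frac{\Lambda-1}{p-1}$. Set $z=\frac{p-\Lambda}{\Lambda-1}$ and $J=\lceil z+2\ln z\rceil$. In every order,*
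$$\kappa_j\ge\tfrac12\ \text{ for }j\le z,\qquad\kappa_j\le9\cdot2^{J-j}\ \text{ for }j\ge J.$$

*Proof.* 1. Rescale the covariates so that all $\sigma_k=1$. Then $\Sigma\succeq I/\Lambda$ and $s_k/2\le1/2\le1/\Lambda$. Hence $H_{j-1}\succeq e_je_j^\top/\Lambda$, and (2) gives $s_j\ge1/\Lambda$.

2. All orders are equivalent by symmetry. By (3), the block of $P_{j-1}$ on the indices $j,\dots,p$ is $(1-c)I+c_j\mathbf 1\mathbf 1^\top$, where $c_1=c$ and $c_{j+1}=c_j+c_j^2/(1-c+c_j)$. With $z_j=(1-c)/c_j$, we obtain
$$z_1=z\geq1,\qquad z_{j+1}=z_j\frac{z_j+1}{z_j+2},\qquad\kappa_j=\frac1{1-c}\cdot\frac{z_j}{1+z_j}.$$
Since $z_{j+1}\ge z_j-1$, we have $z_j\ge1$ for $j\le z$. This gives the first bound.

The function $g(x)=x+2\ln x$ satisfies
$$g(z_j)-g(z_{j+1})=1-\frac2{z_j+2}-2\ln\Big(1-\frac1{z_j+2}\Big)\ge1.$$
Hence $g(z_J)\le1$, that is, $z_J\le1$. From then on $z_{j+1}\le\frac23z_j$, so $\sum_{j\ge J}z_j\le3$. We also have $z_{j+1}\le\frac{z_j}2(1+\frac{z_j}2)$. Therefore $z_j\le e^{3/2}2^{J-j}$. We conclude with $\kappa_j\le2z_j$, which holds because $c\le1/2$. □

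In the second case the condition number is at most $2\Lambda$, and retention $2/\Lambda$ is available for all covariates. Yet an asymptotic fraction $(\Lambda-2)/(\Lambda-1)$ of the sequential knockoffs collapses.

## 4 Second contribution: the collapse is generic

The previous example is very symmetric. For a general matrix, the recursion (3) has no apparent closed form, so we argue by volume.

The determinant of $H_j$ decays exponentially. When little is retained, only a few eigenvalues can absorb this decay. Matrices that share it evenly among those eigenvalues have very small volume, and so do nearly singular matrices with a localized eigenvector. Since $j$ steps contract volume by only $2^{-j}$, the algorithm typically avoids both sets. One eigenvalue is then exponentially small, and its eigenvector constrains almost every later knockoff.

### 4.1 Perturbed covariance matrices

**Assumption 2** (Small perturbation). Let $L$ be an integer and $\eta=2^{-L}$. Let $\Sigma_0$ be any correlation matrix with $\lambda_1(\Sigma_0)\ge2p\eta$. We take $\Sigma=\Sigma_0+E$, where $E$ is symmetric and its entries on and above the diagonal are independent and uniform on $[-\eta,\eta]$.

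If $\Sigma_0$ has polynomially bounded condition number, we can take $L=O(\log p)$. Since $\|E\|\le p\eta$, we always have
$$2p\le2^L,\qquad\tfrac12\Sigma_0\preceq\Sigma\preceq\tfrac32\Sigma_0,\qquad2^{-L}I\preceq\Sigma\preceq2^LI.\tag{4}$$

**Definition 4.1** (Exhausted step). Let $b_j:=\kappa_1+\dots+\kappa_j$. A step $j\leq p$ is *exhausted* if
$$j\ge16Lb_j+1600L^2.$$

For instance, a step $j\ge3200L^2$ is exhausted when the average retention so far is at most $1/(32L)$. Appendix A shows how to verify this directly from $\Sigma_0$.

### 4.2 Volume estimates

A *box* is a set of symmetric matrices in which each entry on or above the diagonal ranges over a subinterval of $[-2,2]$ of length at least $2\eta$. For a Borel set $\mathcal E$ of positive definite matrices, let $\mu(\mathcal E)$ be the supremum, over all boxes, of the fraction of the box occupied by $\mathcal E$.

**Lemma 4.2** (Change of variables). *Let $N_j=\#\{l\le j:s_l>\eta/p\}$. For a fixed order and an integer $a\geq 0$,*
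$$\mathbb P(H_j\in\mathcal E,\ N_j\le a)\le2^{j+2La+1}\mu(\mathcal E).\tag{5}$$
*Moreover,*
$$\mathbb P(H_j\in\mathcal E\text{ for some order})\le2^{3Lj+1}\mu(\mathcal E).\tag{6}$$

*Proof.* Let $\mathcal C$ be the cube on which $\Sigma$ is uniform. For a set $A$ of indices, let $\mathcal B_A$ be the box with the same off-diagonal sides as $\mathcal C$, with diagonal sides $[0,2]$ on $A$, and with diagonal sides $[1-\eta-\eta/p,1+\eta]$ elsewhere. Then
$$\mathrm{vol}(\mathcal B_A)/\mathrm{vol}(\mathcal C)\le\eta^{-|A|}\big(1+\tfrac1{2p}\big)^p\le2^{L|A|+1}.$$
If $N_j\le a$, then $H_j\in\mathcal B_A$ for one of at most $(p+1)^a\le2^{La}$ sets with $|A|\le a$. By Proposition 3.1, the preimage of $\mathcal E\cap\mathcal B_A$ under $\Sigma\mapsto H_j$ has volume $2^j\mathrm{vol}(\mathcal E\cap\mathcal B_A)$. This proves (5).

For (6), take $a=j$ and sum over the at most $p^j\le2^{(L-1)j}$ choices of the first $j$ covariates. □

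**Lemma 4.3** (Few eigenvalues absorb the decay). *If $b_j\le k$ for an integer $k\le p$, then*
$$\lambda_1(H_j)\cdots\lambda_k(H_j)\le2^{-j+2kL}.$$

*Proof.* Let $\gamma_1\le\dots\le\gamma_p\le1$ be the eigenvalues of $\Sigma^{-1/2}H_j\Sigma^{-1/2}$. Their product is $2^{-j}$, and $\sum_i(1-\gamma_i)=b_j/2\le k/2$. Hence $\gamma_i\ge1/2$ for $i>k$.

Since $\log_2\gamma\ge-2(1-\gamma)$ on $[1/2,1]$, we get $\prod_{i>k}\gamma_i\ge2^{-k}$, and so $\prod_{i\le k}\gamma_i\le2^{k-j}$. Finally, $\lambda_i(H_j)\le2^L\gamma_i$ by (4) and the min-max formula. □

**Lemma 4.4** (The decay is rarely shared). *For $1\le k\le p$ and $0\le v\le p$, let*
$$\mathcal E(k,u,v)=\{H\succ0:\ \lambda_1\cdots\lambda_k\le2^{-u},\ \lambda_1\ge2^{-v}\}.$$
*For every integer $K\ge1$,*
$$\log_2\mu(\mathcal E(k,u,v))\le2kL-K(u-2kL)+\tbinom K2v.$$

*Proof.* Let $H$ belong to this set. The principal $k\times k$ minors of $H^{-1}$ sum to the $k$-th elementary symmetric function of its eigenvalues, which is at least $2^u$. So for some $B$ of size $k$, the Schur complement $G=((H^{-1})_{BB})^{-1}$ has $\det G\le p^k2^{-u}$.

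Run Gaussian elimination on $G$, always pivoting on the largest diagonal entry. Call the successive indices $i_k,\dots,i_1$ and the pivots $\delta_k,\dots,\delta_1$. Then $\prod_t\delta_t=\det G$ and $\delta_t\ge\lambda_1(H)$. When $i_t$ is eliminated, the current matrix is the Schur complement of $H$ onto $\{i_1,\dots,i_t\}$. It is positive definite, so its $t$ entries in row $i_t$ are at most $\delta_t$ in absolute value.

Set $n_t=\max(0,\lfloor\log_2(\eta/\delta_t)\rfloor)$. Then $n_t\le v$, and
$$\sum_tn_t\ge u-k(\log_2p+L+1)\ge u-2kL.$$
Consequently,
$$\sum_ttn_t\ge K\sum_tn_t-\sum_{t<K}(K-t)n_t\ge K(u-2kL)-\tbinom K2v.\tag{7}$$

Now fix the sequences $(i_t)$ and $(n_t)$. There are at most $p^k(p+1)^k\le2^{2kL}$ choices. Draw $H$ uniformly from a box, and reveal first the rows outside $B$, then the rows $i_k,\dots,i_1$.

At row $i_t$, the $t$ Schur complement entries are $t$ unrevealed entries of $H$, shifted by known amounts. If $n_t\ge1$, they must all lie in $[-\eta2^{-n_t},\eta2^{-n_t}]$. This has conditional probability at most $2^{-tn_t}$. We multiply these bounds, apply (7), and sum over the choices. □

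**Lemma 4.5** (Delocalization). *For an integer $r\ge1$ and $0<\delta\le\alpha\le\eta$, let $\mathcal F(r,\delta,\alpha)$ be the set of $H\succ0$ having a unit eigenvector $w$ with eigenvalue at most $\delta$ and with $|w_l|\le\alpha$ for at least $r$ indices. Then*
$$\mu(\mathcal F(r,\delta,\alpha))\le2^{3L}\delta\,(2^{5L}\alpha)^r.$$

*Proof.* Let $H$ be uniform on a box, so that $\|H\|\le2p$. If $H\in\mathcal F(r,\delta,\alpha)$, choose a set $B$ of $r$ small coordinates of $w$, and an index $i$ with $|w_i|\ge p^{-1/2}$. Then $i\notin B$. We bound the probability for each pair $(B,i)$.

Let $h_l\in\mathbb R^{p-1}$ be column $l$ of $H$ with row $i$ removed. Let $V$ be the span of the $h_l$ with $l\notin B\cup\{i\}$. From $\|Hw\|\le\delta$ we obtain
$$\mathrm{dist}(h_i,V)\le\sqrt p\,(\delta+2p^{3/2}\alpha)\le3p^2\alpha.\tag{8}$$
The space $V$ has codimension at least $r$, and it depends only on the entries outside row and column $i$. Condition on those entries.

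Take an $r\times(p-1)$ matrix $U$ whose rows are orthonormal and orthogonal to $V$. By the Cauchy–Binet formula, some $r\times r$ minor of $U$ is at least $p^{-r/2}$ in absolute value. Conditioning on the coordinates of $h_i$ outside this minor shows that $Uh_i$ has density at most $p^{r/2}(2\eta)^{-r}$. So (8) has probability at most $(3p^{5/2}\alpha/\eta)^r$.

Moreover, $(H^{-1})_{ii}\ge w_i^2/\delta\ge1/(p\delta)$. Given all the other entries, $H_{ii}$ is thus confined to an interval of length $p\delta$. This has conditional probability at most $p\delta/(2\eta)$.

We sum over at most $p^{r+1}$ pairs $(B,i)$, and use $p^2\le2^{2L}$ and $3p^{7/2}\le2^{4L}$. □

### 4.3 The collapse theorem

**Theorem 4.6** (Generic collapse). *Under Assumptions 1 and 2, the following hold with probability at least $1-\eta$ over $\Sigma$.*

1. *Simultaneously for all $p!$ orders: if step $j$ is exhausted, then at most $2j$ of the $p$ covariates have retention above $2^{-j/(80L)}$.*
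2. *For an order fixed in advance: if some step $J$ is exhausted, then*
$$2^{1-j}\le\kappa_j\le2^{-j+240LJ}\qquad\text{for all }j\le p.$$

*Proof.* **One eigenvalue is very small.** For $k\geq1$ and $8kL\le j\le p$, Lemma 4.4 with $K=20L$ gives
$$\log_2\mu\big(\mathcal E(k,\,j-2kL,\,j/(40L))\big)\le j/4-10Lj+5Lj.$$
By (6), the probability that $H_j$ lies in this set for some order is at most $2^{-Lj}\le2^{-8L}$. We discard these events for all $(j,k)$, at a total cost of at most $2^{-6L}$.

Suppose that $j$ is exhausted. Since $b_j\ge\kappa_1=1$, the integer $k=\lceil b_j\rceil\le2b_j$ satisfies $8kL\le j$. Lemma 4.3 then forces
$$\lambda_1(H_j)<2^{-j/(40L)}\le2^{-40L}.\tag{9}$$

**Its eigenvector is spread out.** By Lemma 4.5 and (6), the probability that $H_j\in\mathcal F(j,2^{-9L},2^{-9L})$ for some order is at most $2^{1-6L-Lj}$. We discard these events for all $j\geq1$, again at a cost of at most $2^{-6L}$.

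Let $j$ be exhausted, and let $w$ be a unit eigenvector for $\lambda_1(H_j)$. By (9), fewer than $j$ indices satisfy $|w_l|\le2^{-9L}$. For $l>j$ we have $H_{l-1}\preceq H_j$, and therefore
$$s_l\le\frac1{(H_j^{-1})_{ll}}\le\frac{\lambda_1(H_j)}{w_l^2}.\tag{10}$$
Since $j\ge1600L^2$, all but at most $2j$ covariates satisfy
$$s_l\le2^{18L-j/(40L)}\le\eta/p,\qquad\kappa_l\le2^Ls_l\le2^{-j/(80L)}\le1/p.\tag{11}$$
This proves the first claim.

**The exact rate.** Fix the order. If $J$ is exhausted, (11) gives $N_p\le2J$ and $b_p\le3J$. This allows us to repeat the argument with the much stronger bound (5).

For $J\ge2$, set $M=40LJ$. For $3M\le j\le p$, consider the two sets
$$\mathcal E(3J,\ j-6JL,\ j-M)\qquad\text{and}\qquad\mathcal F(1,\ 2^{M-j},\ 2^{-2M}).$$
By Lemma 4.4 with $K=2$ and by Lemma 4.5, each satisfies $\log_2\mu\le30JL-j-M$. By (5), the event that $H_j$ lies in a given one of them and $N_j\le2J$ has probability at most $2^{1-6JL}\le2^{-10L}$. We discard these events for all $(j,J)$, at a cost of at most $2^{-8L}$.

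Now let $J$ be exhausted and $3M\le j<p$. Lemma 4.3 with $k=3J$ and the exclusion of the first set give $\lambda_1(H_j)<2^{M-j}$. The exclusion of the second set then gives $|w_l|>2^{-2M}$ for every $l$. By (10),
$$\kappa_{j+1}\le2^{L+5M-j}\le2^{6M-(j+1)}.$$
For smaller indices the same bound follows from $\kappa_j\le1$. The lower bound comes from Proposition 3.1. The discarded events have total probability at most $3\cdot2^{-6L}\le\eta$. □

The first claim covers orders chosen with full knowledge of $\Sigma$. The factor $L$ multiplying $b_j$ in Definition 4.1 is optimal up to a constant (Example A.4).

### 4.4 Consequences for variable selection

Let $\mathcal H_0$ be the set of coordinates on which $m$ does not depend, and let $\mathcal H_1$ be its complement. Let $\widehat S$ be the set selected from $n$ i.i.d. observations by the knockoff+ threshold at level $q$. The next result shows that $1/\kappa_j$ acts as a multiplier of the sample size.

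**Proposition 4.7** (Retention and power).

1. *Let $m$ be $\ell$-Lipschitz. For any set $B$ and any statistic with the flip-sign property, even one that uses $m$,*
$$\mathbb E\left[\frac{|\widehat S\cap(B\cup\mathcal H_0)|}{\max(|\widehat S|,1)}\right]\le q+\frac\ell\tau\sqrt{\frac n8\sum_{j\in B}s_j}.$$
*If $\mathcal H_1\subset B$, the left side equals $\mathbb P(\widehat S\ne\emptyset)$.*
2. *Let $m$ be linear, $|\mathcal H_1|\ge1/q$, and $(X,\widetilde X)$ Gaussian. The sample average of the Shapley-statistic (1) gives*
$$\mathbb P(\widehat S\ne\mathcal H_1)\le\sum_{j\in\mathcal H_1}\frac{6\,\mathbb V(y)}{n\kappa_j\psi_{\rm LOCO}(j)}.$$

*Proof.* 1. Let $X^\circ$ be $X$ with $X^j$ replaced by $(X^j+\widetilde X^j)/2$ for $j\in B$, and set $y^\circ=m(X^\circ)+\xi$. The law of $(X,\widetilde X,y^\circ)$ is invariant under all swaps in $B\cup\mathcal H_0$. With response $y^\circ$, the nonzero statistics in this set therefore have i.i.d. fair signs, given all magnitudes and the other signs. Under this condition, the knockoff+ threshold bounds the expectation by $q$ (Barber and Candès, 2015).

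The Kullback–Leibler divergence between the samples with responses $y$ and $y^\circ$ is
$$\frac n{2\tau^2}\mathbb E[(m(X)-m(X^\circ))^2]\le\frac{n\ell^2}{4\tau^2}\sum_{j\in B}s_j.$$
We conclude with Pinsker's inequality.

2. The null statistics vanish, so $\widehat S=\mathcal H_1$ whenever all the others are positive. By (1), $W_j$ is a product of centered jointly Gaussian variables, and $\mathbb V(\xi+\beta^\top D)\le\mathbb V(y)$. Hence $\mathbb E[W_j^2]\le24\beta_j^2s_j\mathbb V(y)$. Chebyshev's inequality gives the claim. □

### 4.5 Restarting the sequence

The collapse comes from long runs. We can shorten them by resampling only a random group of covariates in each observation, in the spirit of the divide-and-conquer knockoffs of Bates et al. (2021).

**Proposition 4.8** (Restarted knockoffs). *There is a partition of the covariates into $g=\lceil6\Lambda\rceil$ possibly empty groups with the following property. For each observation, choose a group uniformly and independently, run the sequential algorithm on it, and set $\widetilde X^l=X^l$ elsewhere. This gives a valid knockoff with $\kappa_j\ge1/(14\Lambda)$ for all $j$.*

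*Proof.* We use Corollary 1.5 of Marcus et al. (2015). If $\sum_ju_ju_j^\top=I$ and $\|u_j\|^2\le\delta$, it provides a partition into $g$ sets $A$ with
$$\Big\|\sum_{j\in A}u_ju_j^\top\Big\|\le(g^{-1/2}+\delta^{1/2})^2.$$
Adding short vectors extends this to $\sum_ju_ju_j^\top\preceq I$. Applied to vectors with Gram matrix $R/\Lambda$, it gives $\|R_{AA}\|\le(1+6^{-1/2})^2<2$ for every group.

By (3), the retentions of a run on $A$ are those of a Gaussian vector with precision matrix $\Omega_{AA}$. They are at least $1/2$ by Theorem 3.2. Each partial run gives a valid knockoff, and so does their mixture. Its retentions are at least $1/(2g)\ge1/(14\Lambda)$. □

This construction still uses $p$ regressions, and the groups can be treated in parallel. By Lemma 1.2, its smallest retention is within a factor 28 of the best possible.

## 5 Conclusion and perspectives

### 5.1 Conclusions

Making CPI samples exchangeable by one sequential pass costs at most half of the Sobol index when $\Lambda\le2$. Beyond this value, it can cost an exponential factor that other knockoffs avoid. For generic covariance matrices, a logarithmic average loss over a long enough run already forces this outcome.

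The retention is the sequential residual variance divided by the CPI residual variance. It can therefore be monitored without looking at $y$.

### 5.2 Perspectives

Our results concern Gaussian covariates and exact regressions. Estimated or regularized regressions follow a different recursion and lose exact validity, and we have not analyzed them. The constants in Theorem 4.6 are not optimized, and we do not know whether the exponent $j/L$ is optimal for the best order. Proposition 4.8 proves that a good partition exists but gives no efficient way to find it.

## A Some explicit examples

**Example A.1** (Toeplitz covariance and Toeplitz precision). The high-dimensional experiments of Reyero Lobo (2024) use $\Sigma_{jk}=\rho^{|j-k|}$. Then $R$ is tridiagonal, and conjugation by $\mathrm{diag}((-1)^j)$ turns it into $2I-R$. So $\Lambda<2$ and there is no collapse.

Take instead $\Omega_{jk}=\rho^{|j-k|}$ with $0<\rho<1$, and set $t_j=1/\kappa_j$. Induction in (3) gives, for $k,l\ge j$,
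$$(P_{j-1})_{kl}=\rho^{|k-l|}+(t_j-1)\rho^{k+l-2j},\qquad t_{j+1}=1-\rho^2+2\rho^2t_j.$$
The retention decays exponentially exactly when $\rho>1/\sqrt2$. For $\rho=0.8$ we get $t_j=(16\cdot1.28^{j-1}-9)/7$, so $\kappa_{100}<2\cdot10^{-11}$. Here $\Lambda\le9$, so retention $2/9$ is available for every covariate.

**Example A.2** (Stationary designs). Let $\Sigma_0$ be circulant, with parameter $\Lambda_0$. It has a complex eigenvector $x$ for $\lambda_1(\Sigma_0)$ with all $|x_l|=1$. By (4),
$$\sum_ls_l=x^*Sx\le3p\lambda_1(\Sigma_0),\qquad \tfrac12\le\frac{\sigma_l^2}{\Lambda_0\lambda_1(\Sigma_0)}\le\tfrac32 .$$
Hence $b_p\le6p/\Lambda_0$ in every order, and $\Lambda\le3\Lambda_0$.

Suppose that $L=O(\log p)$ and $\Lambda_0\asymp\log^2p$. By Theorem 4.6, in every order all but $O(p/\log p)$ covariates have retention at most $2^{-cp/\log^2p}$, for some constant $c>0$. Lemma 1.2 offers retention of order $1/\log^2p$ to all of them.

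**Example A.3** (A small cluster ruins the rest). Let $T_d$ be the $d\times d$ correlation matrix with off-diagonal entries $-1/d$. It is the correlation matrix of $d$ out of $d+1$ exchangeable proportions. We have $\lambda_1(T_d)=1/d$ and $\mathbf 1^\top T_d\mathbf 1=1$, and its conditional variances are $(d+1)/(2d)\ge1/2$.

If $\Sigma_0$ is block diagonal with a block $T_d$, then (4) and $S\preceq2\Sigma$ give $\sum s_l\le3$ and $\sigma_l^2\ge1/4$ on this block. Its total retention is thus at most 12.

Take $L=\lceil\log_2(2p^2)\rceil$, $d=1700L^2\le p$ and $\Sigma_0=\mathrm{diag}(T_d,I_{p-d})$. In the natural order, step $d$ is exhausted. With probability at least $1-\eta$,
$$\kappa_j=2^{-j+O(\log^3p)}\qquad\text{for all }j.$$
Yet $S=\mathrm{diag}(I_d/d,\,I_{p-d})$ is admissible, and it gives retention at least $2/3$ to every covariate outside the cluster.

**Example A.4** (The factor $L$ is needed). Let $d\geq2$ be a power of two, $p=2^d$ and $L=4d$. Let $\Sigma_0$ consist of $p/d$ blocks $T_d$, visited one after the other. By Example A.3, $b_j\le48j/L$ whenever $d$ divides $j$.

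By (2), each step at most halves its own diagonal block in the Loewner order, and leaves the other blocks unchanged. So every diagonal block of every $H_j$ has smallest eigenvalue at least $2^{-d}/(2d)=1/(2pd)$. The remaining entries form a matrix of norm at most $p\eta=p^{-3}\le 1/(4pd)$. Hence $H_j\succeq I/(4pd)$, and every retention is at least $1/(8pd)$.

For large $p$, the first claim of Theorem 4.6 would therefore fail at $j=p/4$ if $16L$ were replaced by $L/100$ in Definition 4.1.
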